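\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\ctO}{\widetilde{\mathcal O}}
\newcommand{\regret}{\mathsf{Reg}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\GT}{\texttt{GT}}

\title{The Price of Trust:\\ Minimax Regret of Cooperative Bandits with Corrupted Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

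\begin{document}
\maketitle

\begin{abstract}
Agents facing a common bandit problem learn faster by exchanging messages, but the same messages can be used to mislead them. Madhushani, Dubey, Leonard and Pentland bounded the group regret under link failures, delays and corrupted messages, and left the optimal cost of corruption open. We study the three imperfections together, against an adversary who may rewrite whole messages. Suppose that $N$ agents play $K$ arms for $T$ rounds, that links deliver with probability $p$, and that $C$ messages are altered. We prove that every policy's worst-case regrets with and without corruption have product $\Omega(\Lambda KT)$. Here $\Lambda\in[N,N^2]$ is an explicit cut parameter of the network, evaluated at $C/(pT)$. A deterministic algorithm that knows neither $C$ nor $p$ attains this entire trade-off on every connected network, up to factors polylogarithmic in $N$ and $K$, once $T$ exceeds a polynomial threshold. The minimax group regret is therefore $\widetilde\Theta(\sqrt{\Lambda KT})$. On sparse networks this equals $\widetilde\Theta(\sqrt{KN(T+C/p)})$ until it reaches the regret of isolated agents.
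\end{abstract}

\section{Introduction}

In a cooperative bandit problem, $N$ agents on the vertices of a graph $G$ play the same $K$-armed bandit and exchange messages along edges. Over $T$ rounds, isolated agents incur worst-case group regret of order $N\sqrt{KT}$. Reliable communication lowers this to about $\sqrt{KNT}$ on any connected graph \citep{martinez2019,barnea2025}.

\citet{madhushani2021} asked how much of this gain survives when messages are lost, delayed or corrupted. For corruptions of size $\epsilon$, their algorithm \texttt{RCL-AC} has a logarithmic regret term that scales with a domination number, and a corruption term $KTN\gamma\epsilon$, where $\gamma$ is the message life. They conjectured that the linear growth of the latter is optimal, by analogy with the single-agent lower bound of \citet{lykouris2018}. That lower bound does not transfer, because corruption in transit leaves each agent's own rewards intact. Agents who ignore all messages pay nothing for corruption, and they gain nothing from cooperation. The question is thus how much harm a given gain exposes the group to, and how the answer depends on $G$. We answer it for byzantine corruption, in which an altered message may be replaced by anything.

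{\bf Contributions}. Our results are stated through a graph parameter $\Lambda_f(G)$ that we call the \emph{exposure} (Definition~\ref{def:exposure}). It is evaluated at $f=C/(pT)$, where $C$ is the number of altered messages and $p$ is the delivery probability.

First, we prove a structural theorem. For every $h$, the agents can be divided into $\ctO(h)$ clusters, with routes inside $G$, so that corrupting $f$ links per round affects the clusters of only $\ctO(\Lambda_f(G)/h)$ agents. The same clustering works for all $f$.

Second, we give an algorithm, \GT{} (Graded Trust), in which agents settle coarse comparisons between arms in small clusters and leave only finer ones to larger clusters. For any tuning parameter $B$ and all $C$ at once, its group regret is
\[
\ctO\big(B+\Lambda_f(G)\,KT/B\big)
\]
plus a term independent of $T$ and $C$.

Third, we prove a matching lower bound with no restriction on the policy or on its messages. Worst-case regret $B$ without corruption forces regret $\Omega(\Lambda_f(G)KT/B)$ with it. In particular, a policy that beats isolated agents by a factor $s$ can be made to lose to them by a factor $\Omega(s)$. The minimax rate is $\widetilde\Theta(\sqrt{\Lambda_f(G)KT})$.

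Finally, we return to gap-dependent bounds. If the uncorrupted regret is $aK\log T/\Delta$, then forging the messages to one agent causes regret of order $T^{1-8a/N}$. For byzantine messages and $a\ll N$, the conjectured linear growth is therefore nearly correct.

\paragraph{Related Work.} The closest lower bounds are those of \citet{madhushani2021}. They prove a bound of order $\sqrt{KNT}$, with an additive delay correction, for all policies, and a graph-dependent bound for a restricted class of policies. Neither involves corruption. When the \emph{observed} rewards are corrupted, a cost linear in the corruption is unavoidable, both for one agent \citep{lykouris2018,gupta2019} and for several \citep{liu2021,shi2026}. Further algorithms for that model are given by \citet{ghaffari2024} and \citet{hu2025}. We show that corruption confined to messages has a different and smaller cost.

Another line of work considers malicious agents. \citet{vial2022} and \citet{zhu2023} give gap-dependent guarantees on graphs in terms of the number of malicious neighbors. \citet{mitra2022} give near-optimal worst-case bounds for linear bandits with a trusted server. We know of no earlier tight bound on the worst-case group regret under corrupted links, or on its trade-off with the uncorrupted regret.

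Several of our tools come from elsewhere. Product-form trade-offs between regrets appear in \citet{lattimore2015}, and our confidence levels follow the phased elimination of \citet{auer2010}. An adversary that simulates the rest of the network is a classical device \citep{fischer1986}. So is voting over several routes \citep{dolev1982}, and \citet{fischer2023} use tree packings against mobile edge adversaries. Our clustering relies on the decomposition of \citet{racke2002}. It is related in spirit to the detection sets of \citet{kleinberg2000} and \citet{kleinberg2008}, which place few monitors so that no small cut can remove many vertices unnoticed.

\section{Preliminaries}\label{sec:prelim}

{\bf Notation}. Throughout, $G=(\cV,\cE)$ is a connected undirected graph on $N\ge2$ vertices, with average degree $\bar d$ and edge connectivity $\lambda$. For $S\subseteq\cV$, let $\partial S$ be the set of edges with exactly one end in $S$. For edge weights $x$ and a subgraph $H$, let $x(H)$ be the total weight of the edges of $H$. We put $L=1+\lfloor\log_2N\rfloor$. The symbols $\cO,\Omega,\Theta$ hide absolute constants. The symbols $\ctO,\widetilde\Theta$ also hide powers of $\log(KN)$, but nothing that depends on $T$, $C$ or $p$.

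\medskip\noindent{\bf Problem Setting}. There are $K\ge2$ arms. Each pull of arm $k$ yields an independent $1$-sub-Gaussian reward with mean $\mu_k$. In the analysis of our algorithm, arm $1$ denotes an optimal arm. All gaps $\Delta_k=\max_{k'}\mu_{k'}-\mu_k$ are at most $1$.

\medskip\noindent{\bf Networked Communication (Figure~\ref{fig:protocol})}. A \emph{slot} is a pair $(e,t)$ of a directed edge and a round. Each slot carries one message of unrestricted content, so reward-sharing and message-passing with any message life are special cases. The receiver knows which slot a message belongs to. The sender gets no acknowledgment. Agents may randomize, but any randomness they share is known to the adversary.

\begin{figure}[t]
\small\centering
\fbox{\parbox{0.95\textwidth}{
{\bf In round $t=1,\dots,T$:}
\begin{enumerate}
\item Each agent $i$ pulls an arm $A_i(t)$, sees its true reward, and writes a message in each outgoing slot.
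\item Each slot $(e,t)$ receives a bit $Z_{e,t}\sim\mathrm{Bernoulli}(p)$, where $p>0$, and a delay in $\{1,\dots,\tau\}$. These are drawn independently of each other and of everything before. If $Z_{e,t}=0$, the slot is emptied.
\item The adversary, who has seen everything so far, may \emph{tamper} with any slots of round $t$. It replaces the content of each by an arbitrary message or by nothing.
\end{enumerate}
A slot of round $t$ with delay $u$ reaches its receiver at the start of round $t+u$.}}
\caption{Communication with link failures, delays and corruptions.}
\label{fig:protocol}
\end{figure}

\medskip\noindent{\bf Regret}. The group regret is $\regret_G(T)=\E\sum_{t\le T}\sum_{i\in\cV}\Delta_{A_i(t)}$. The adversary has \emph{budget} $C$ if it tampers with at most $C$ slots in expectation. For a policy $\cA$, let $\R_\cA(C)$ be the supremum of the group regret over all instances and all adversaries of budget $C$. We always write
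\[
f=\frac{C}{pT}.
\]
This is the number of directed links that the adversary could control for the whole horizon.

\begin{definition}[Exposure]\label{def:exposure}
For positive integers $q,m,d$, a \emph{$(q,m,d)$-family} consists of $q$ pairwise disjoint sets $S_1,\dots,S_q\subseteq\cV$ with $|S_j|\ge m$ and $|\partial S_j|\le d$ for all $j$. The \emph{exposure} of $G$ at $f\ge0$ is
\[
\Lambda_f(G)=\max\Big\{N,\ \max_{(q,m,d)\text{-families}}\ qm\cdot\min\{q,\,f/d\}\Big\}.
\]
\end{definition}

Informally, protecting such a family takes $q$ separate investigations of the arms. Leaving it unprotected lets the adversary mislead about $m\min\{q,f/d\}$ agents. The exposure is the largest product of these two quantities.

\medskip\noindent{\bf Organization}. Section~\ref{sec:cluster} constructs the clusters, and Section~\ref{sec:alg} builds the algorithm on them. Section~\ref{sec:lower} gives the lower bounds and the resulting rates. Each theorem is followed by a sketch, and the appendices contain the full proofs.

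\section{Network Clustering for Unknown Corruptions}\label{sec:cluster}

Suppose that the agents are divided into clusters and that each cluster learns from its own samples. More clusters mean more duplicated exploration, while fewer clusters let a single corrupted link mislead more agents. To use the redundancy of $G$, each cluster will pool its data along many trees and take a weighted vote. The trees may pass through agents outside the cluster.

\begin{theorem}[Clustering]\label{thm:cluster}
For every integer $h\ge1$, there are a partition $\cP$ of $\cV$ into at most $2hL$ clusters and, for each $Q\in\cP$, a distribution $\pi_Q$ on subtrees of $G$ containing $Q$, with the following property. For all $f\ge0$ and all edge weights $x\ge0$ of total weight at most $f$,
\begin{equation}\label{eq:damage}
\sum_{Q\in\cP}|Q|\min\big\{1,\ \E_{H\sim\pi_Q}\,x(H)\big\}=\cO\left(\frac{L^5\Lambda_f(G)}{h}\right).
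\end{equation}
If $h\ge N$, all clusters and trees are single vertices, and the left side is zero.
\end{theorem}

\begin{proofsketch}
We represent the cuts of $G$ by a capacitated tree, and let $U$ be the set of agents not yet clustered. We find the largest $d$ such that, after deleting the tree edges of capacity below $d$, half of $U$ still lies in pieces holding at least $|U|/h$ of its agents. These agents form $\cO(h)$ clusters whose trees load each edge by $\ctO(1/d)$. Since $d+1$ fails, the next threshold breaks half of $U$ into small pieces. Those pieces yield a family showing that $\Lambda_f(G)$ is large enough to pay for the load. We repeat on the remaining agents.
\end{proofsketch}

\begin{remark}[Computational complexity]
The construction takes polynomial time, and each $\pi_Q$ has polynomial support. It never computes $\Lambda_f(G)$.
\end{remark}

\section{Graded Trust for Failures, Delays and Corruptions}\label{sec:alg}

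The algorithm \GT{} takes $G$, the delay bound $\tau$ and a parameter $B\ge2K$. It has $J=\lceil\log_2(B/K)\rceil$ levels. For $r=1,\dots,J$, set
\[
\epsilon_r=2^{-r},\qquad h_r=2^{J-r},\qquad n_r=\big\lceil2\epsilon_r^{-2}\log(2Kh_r^2)\big\rceil.
\]
Let $\cP_r$ be the partition of Theorem~\ref{thm:cluster} for $h=h_r$. These partitions need not be nested. An agent $i$ in a cluster $Q\in\cP_r$ has \emph{quota} $b_r^i=\lceil4n_r/|Q|\rceil$.

{\bf Pooling}. An agent's \emph{data} are its pull count and reward sum for every arm. The following runs in parallel for every level $r$, cluster $Q\in\cP_r$ and tree $H$ in the support of $\pi_Q$. Agents outside $Q$ use zero in place of their data.

Each directed edge $e$ of $H$ has a \emph{register}, initially zero, kept by its receiver. At the start of round $t$, the receiver opens slot $(e,t-\tau)$. If the slot holds a well-formed message, the value in it overwrites the register. The \emph{inputs} of the edge $j\to i$ are the edges $u\to j$ of $H$ with $u\ne i$. After its pull, $j$ sends to $i$ the sum of its own data and the registers of these inputs. All values for one link are sent in a single message.

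{\bf Voting}. Before pulling, an agent $i\in Q$ adds its own data to all its incoming registers for $H$. This gives a pooled count and a pooled mean for each arm. Among the arms of pooled count at least $n_r$, it keeps those whose pooled mean is within $2\epsilon_r$ of the largest such mean. This set, possibly empty, is the \emph{verdict} of $H$. The \emph{report} $M_r^i(t)$ consists of the arms that appear in verdicts of total $\pi_Q$-weight greater than $1/2$.

{\bf Arm Selection (Figure~\ref{fig:select})}. In every round, the agent applies its current reports from coarse to fine. A false report can then only choose among arms that passed the coarser levels. No elimination is permanent, so the agent recovers when an attack stops.

\begin{figure}[t]
\small\centering
\fbox{\parbox{0.95\textwidth}{
{\bf In round $t$, agent $i$ sets $A=[K]$, and for $r=1,\dots,J$:}
\begin{enumerate}
\item If it has so far pulled some arm of $A$ fewer than $b_r^i$ times, it pulls such an arm and ends the selection. We say that it \emph{explores at level $r$}.
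\item Otherwise, it replaces $A$ by $A\cap M_r^i(t)$, provided this set is nonempty.
\end{enumerate}
If all $J$ levels are passed, it pulls an arm of $A$. Ties go to the smallest label.}}
\caption{Arm selection in \GT.}
\label{fig:select}
\end{figure}

\begin{theorem}[\GT{} Regret]\label{thm:upper}
For every horizon $T$, every $p>0$ and every adversary of budget $C$, \GT{} satisfies
\[
\regret_G(T)=\cO\left(L^2\log(KN)\,B+L^6\,\frac{\Lambda_f(G)KT}{B}+NK+N^2\Big(\tau+\frac1p\Big)\right).
\]
\end{theorem}

\begin{proofsketch}
Exploration at level $r$ costs about $h_rK/\epsilon_r\approx B$. A forged value stays in a register for $1/p$ rounds on average, and its expected duration does not grow as it moves along a tree. By Theorem~\ref{thm:cluster}, forged reports at level $r$ therefore occupy about $T\Lambda_f(G)/h_r$ agent-rounds. Each costs $\cO(\epsilon_r)$, for a total of about $\Lambda_f(G)KT/B$. Misled agents can also deprive their clusters at later levels of samples of the best arm. The quotas limit this effect to a factor $4/3$ per level, while the cost of an error halves.
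\end{proofsketch}

\begin{remark}[Regulating information]
\citet{madhushani2021} observe that a longer message life lowers their exploration term and raises their corruption term. \GT{} resolves a similar tension separately at each accuracy. It uses about $\epsilon_rB/K$ clusters at accuracy $\epsilon_r$, which makes both costs essentially the same at all levels.
\end{remark}

\section{Lower Bounds and the Minimax Rate}\label{sec:lower}

The policies in this section may know $G$, $T$, $p$, the delay distribution and $C$. All hard instances have Gaussian rewards of unit variance.

\begin{theorem}[Price of Trust]\label{thm:lower}
Let $\cA$ be any policy.
\begin{enumerate}
\item[(a)] If $T\ge2KN$, then for every $C\ge0$,
\[
\R_\cA(0)\cdot\R_\cA(C)\ \ge\ \frac{\Lambda_f(G)\,KT}{1458}.
\]
\item[(b)] Let $0<\Delta\le1/2$. Suppose that, without tampering, $\cA$ has group regret at most $aK\log T/\Delta$ on the Gaussian instance with means $(\Delta,0,\dots,0)$. Then on some instance with gaps in $\{0,\Delta,2\Delta\}$, an adversary who tampers only with the messages to a single agent forces
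\[
\regret_G(T)\ \ge\ \frac{\Delta}{4}\,T^{1-8a/N}-\frac{aK\log T}{\Delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Take a $(q,m,d)$-family and a gap $\Delta$ of order $Kq/\R_\cA(0)$. At this gap, the policy cannot afford to have all $q$ sets check the arms for themselves. Some arm $k$ is thus left unchecked by half of the sets. We make $k$ optimal, and the adversary surrounds about $\min\{q,f/d\}$ of these sets. It shows each one a simulated network in which $k$ is still suboptimal. Each surrounded set then incurs regret of order at least $mT\Delta$. Part (b) uses the family of all single vertices.
\end{proofsketch}

Together, the two bounds show that tuning $B$ matches every policy at all budgets simultaneously.

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let $T\ge2KN+N^3(\tau+1/p)^2$. For every policy $\cA$, there is a value of $B$ such that
\[
\R_{\GT}(C)=\ctO\big(\R_\cA(C)\big)\qquad\text{for all }C\ge0.
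\]
Moreover, for every $C\ge0$,
\[
\inf_\cA\R_\cA(C)=\widetilde\Theta\Big(\sqrt{\Lambda_f(G)\,KT}\Big).
\]
\end{theorem}

\begin{proofsketch}
Take $B$ of order $\R_\cA(0)$ for the first claim, and $B=\sqrt{\Lambda_f(G)KT}$ for the second.
\end{proofsketch}

\begin{remark}[Examples]
Every connected graph satisfies
\[
\frac N4\min\{N,\,f/\bar d\}\ \le\ \Lambda_f(G)\ \le\ N\min\{N,\,1+f/\lambda\}.
\]
For the left inequality, at least $N/2$ vertices have degree at most $2\bar d$. For the right one, $qm\le N$ always holds, and $d\ge\lambda$ whenever $q\ge2$. With $\Lambda_f(G)\ge N$, these bounds give the first three rows of Table~\ref{tab:rates}. In the last row the cliques form an $(s,N/s,2)$-family, so high degrees alone give no protection. Link failures enter the rates only by multiplying the budget by $1/p$, and bounded delays do not enter at all.
\end{remark}

\begin{table}[t]
\small\centering
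\caption{Minimax group regret under the condition of Theorem~\ref{thm:rate}, up to powers of $\log(KN)$. Each entry is capped at $N\sqrt{KT}$.}
\label{tab:rates}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Network & Rate\\ \hline
Bounded average degree (trees, stars, cycles, planar grids) & $\sqrt{KN(T+C/p)}$\\ \hline
Complete graph & $\sqrt{K(NT+C/p)}$\\ \hline
Any graph with $\lambda=\Omega(\bar d)$ & $\sqrt{KN(T+C/(p\bar d))}$\\ \hline
Ring of $s$ equal cliques joined by single edges, $C\le spT$ & $\sqrt{KN(T+C/p)}$\\ \hline
\end{tabular}
\end{table}

\begin{remark}[Is the cost of corruption linear?]
Consider a graph of bounded average degree and $pT\le C\le pNT$. If $C$ is known, the regret grows only as $\sqrt C$. A fixed policy with uncorrupted regret $B$, however, suffers $\Omega(KNC/(pB))$. For unknown $C$ the cost is thus linear, with optimal slope $\widetilde\Theta(KN/(pB))$. At the centralized rate $B\approx\sqrt{KNT}$, this slope is about $p^{-1}\sqrt{KN/T}$. An unlimited attack on such a policy causes regret $\Omega(N^{3/2}\sqrt{KT})$ on every connected graph, which is a factor $\sqrt N$ above that of isolated agents.
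\end{remark}

\begin{remark}[Scope of the corruption model]
The formal model behind \texttt{RCL-AC} perturbs only the reward in a message, by at most $\epsilon$. Theorem~\ref{thm:upper} applies whatever part of a message is altered, although it does not improve as $\epsilon\to0$. Theorem~\ref{thm:lower} needs the whole message to be open to tampering, since an intact arm index would be a clean channel. It also needs the absence of shared secrets, which would permit authentication. In other respects its adversary is weak. It attacks a fixed set of links, alters only delivered messages, and for $p=1$ respects its budget surely.
\end{remark}

\section{Conclusions}

We determined the trade-off between the gain from cooperation and the loss from corrupted messages on every connected network, in the presence of link failures and bounded delays. A single cut parameter governs it. Our bounds differ by a polylogarithmic factor in $N$ and $K$, which we have not optimized. It remains open to attain the same trade-off without knowledge of $G$, or with short messages, and to find the rate at horizons below the threshold of Theorem~\ref{thm:rate}.

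{\bf Ethical Considerations}. The attack in Section~\ref{sec:lower} is a proof device. Its practical lesson is that a system tuned for the largest cooperative speed-up should authenticate its messages.

\appendix

\section{Proof of Theorem~\ref{thm:cluster}}

We use the following published result.

\begin{lemma}[\citealp{racke2002}; in polynomial time, \citealp{harrelson2003}]\label{lem:racke}
There are a number $1\le\rho=\cO(L^3)$ and a rooted tree $\cD$ with leaf set $\cV$ such that the following holds. Give each edge of $\cD$ the capacity $|\partial S|$, where $S$ is the set of leaves below it. If demands between pairs of leaves can be routed in $\cD$ within these capacities, then they can be routed simultaneously and fractionally in $G$ with total flow at most $\rho$ on every edge.
\end{lemma}

We may assume that every internal node of $\cD$ has at least two children. Since $G$ is connected, all capacities are then positive integers. Fix a depth-first order of the leaves, so that the leaves below any edge form an interval. For an integer $d\ge1$, a \emph{$d$-piece} is a component of $\cD$ after all edges of capacity less than $d$ are deleted.

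\paragraph{Construction.} Start with $U=\cV$. If $|U|\le h$, make each agent of $U$ a cluster with a one-vertex tree, and stop.

Otherwise, put $\kappa=|U|/h>1$. Call a piece \emph{heavy} if it contains at least $\kappa$ agents of $U$, and \emph{light} if not. Let $d$ be the largest integer for which the heavy $d$-pieces contain at least half of $U$. It exists, because the only $1$-piece is heavy and no piece is heavy for large $d$.

List the agents of $U$ in each heavy $d$-piece in depth-first order. Cut each list into consecutive runs of length $\lceil\kappa\rceil$, the last possibly shorter. Make these runs clusters, remove them from $U$, and repeat.

There are at most $h$ heavy pieces, so a step creates at most $|U|/\kappa+h=2h$ clusters. Every step but the last at least halves $U$. Hence there are at most $L$ steps and at most $2hL$ clusters. The last step contributes nothing to \eqref{eq:damage}. We now fix any other step and bound its contribution.

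\paragraph{Routing.} Place a demand of $d/2$ between every two consecutive agents of each list. The path in $\cD$ between them stays inside their piece. An edge of that piece has capacity at least $d$. It separates at most two consecutive pairs of the list, because the leaves below it form an interval. Thus Lemma~\ref{lem:racke} applies.

Decomposing the flows into paths and dividing by $d/2$, we obtain a random path in $G$ for each consecutive pair. The expected number of these paths through any edge is at most $2\rho/d$. We draw all the paths from one uniform random variable by inverse distribution functions, so that their joint law has polynomial support.

For a cluster $Q$, the paths of its consecutive pairs form a connected graph containing $Q$. Let $\pi_Q$ be the law of a spanning tree of this graph, or the one-vertex tree if $|Q|=1$. Summing over the clusters of this step gives $\sum_Q\E_{H\sim\pi_Q}x(H)\le2\rho f/d$. Since $|Q|\le2\kappa$, the step contributes to \eqref{eq:damage} at most
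\begin{equation}\label{eq:step}
\min\Big\{|U|,\ \frac{4\rho\kappa f}{d}\Big\}\ \le\ \frac{4\rho}{h}\,|U|\min\{h,\,f/d\}.
\end{equation}

\paragraph{A family that pays for the step.} By the maximality of $d$, the light $(d+1)$-pieces contain more than half of $U$. Put such a piece in class $j\ge0$ if its number of agents of $U$ lies in $[\kappa2^{-j-1},\kappa2^{-j})$. A nonempty class has $2^j<\kappa\le N$, so $j\le L-1$. Let $u_j$ be the number of agents of $U$ in the pieces of class $j$. As $\sum_{j<L}(2^{-j-1}+1/L)<2$, some $j$ satisfies
\[
u_j\ \ge\ \frac{|U|}{4}\Big(2^{-j-1}+\frac1L\Big).
\]
Let $q$ be the number of pieces in this class, and let $m=\lceil\kappa2^{-j-1}\rceil$. Each of these pieces holds at least $m$ agents of $U$, and fewer than $\kappa2^{-j}\le2m$. Therefore
\[
q\ \ge\ \frac{2^ju_j}{\kappa}\ \ge\ \frac h8,\qquad qm\ \ge\ \frac{u_j}{2}\ \ge\ \frac{|U|}{8L}.
\]

Contract every $(d+1)$-piece of $\cD$ to a node, and mark the $q$ chosen nodes. All remaining edges have capacity at most $d$. While some component contains two marked nodes, delete an edge on the path between them. After $q-1$ deletions there are $q$ components, each with one marked node. Their agents partition $\cV$ into sets $S_1,\dots,S_q$ of size at least $m$.

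The ends of any edge of $G$ between two of these sets are separated by a deleted tree edge, so that edge of $G$ is counted in its capacity. Hence $\sum_l|\partial S_l|\le2(q-1)d$, and at least $\lceil q/2\rceil$ of the sets have $|\partial S_l|\le4d$. They give a $(\lceil q/2\rceil,m,4d)$-family, so
\[
\Lambda_f(G)\ \ge\ \frac{qm}{2}\min\Big\{\frac q2,\ \frac{f}{4d}\Big\}\ \ge\ \frac{|U|}{256L}\min\{h,\,f/d\}.
\]
Thus \eqref{eq:step} is at most $2^{10}\rho L\Lambda_f(G)/h$. Summing over at most $L$ steps proves \eqref{eq:damage}. The construction used neither $f$ nor $x$. If $h\ge N$, it stops at once with single vertices. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Fix an instance and an adversary of budget $C$. For $e\in\cE$, let $x_e$ be the expected number of tampered slots on $e$, in both directions, divided by $pT$. Then $\sum_ex_e\le f$.

Call a set of arms \emph{valid at level $r$} if it contains arm $1$ and contains only arms with $\Delta_k\le4\epsilon_r$. For $Q\in\cP_r$, let $\theta_{r,Q}$ be the first round by the end of which the members of $Q$ have together pulled arm $1$ at least $n_r$ times. Set $\theta_{r,Q}=T$ if there is no such round. The first lemma controls the reports after this time, and the second accounts for the rounds before it.

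\begin{lemma}\label{lem:reports}
Let $i\in Q\in\cP_r$. The expected number of rounds $t$ with $\theta_{r,Q}<t\le T$ in which $M_r^i(t)$ is not valid at level $r$ is at most
\[
2T\min\big\{1,\ \E_{H\sim\pi_Q}x(H)\big\}+2N\Big(\tau+\frac1p\Big)+\frac{2T}{h_r^2}.
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_{r,Q}$, which is a stopping time. Fix a tree $H$ in the support of $\pi_Q$ and direct its edges toward $i$. Extend the bits $Z_{e,s}$ independently to all $s>T$. Let $s_e(t)$ be the last round $s\le t-\tau$ with $Z_{e,s}=1$, or $0$ if there is none.

Recursively from the leaves, call $e$ \emph{clean at $t$} if the following hold:
\begin{enumerate}
\item[(i)] $s_e(t)>\theta$;
\item[(ii)] no slot $(e,s)$ with $s_e(t)\le s\le t-\tau$ was tampered with;
\item[(iii)] all inputs of $e$ are clean at $s_e(t)$.
\end{enumerate}
Since $\tau\ge1$, this event is determined by the first $t-1$ rounds. When it holds, the register of $e$ in round $t$ contains the value that the sender wrote in round $s_e(t)$.

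\emph{Step 1: registers are usually clean.} Let $X_e$ count the rounds in $(\theta,T]$ at which $e$ is not clean. Put $Y_{e,s}=\min\{u\ge1:Z_{e,s+u}=1\}$. This variable has mean $1/p$ and is independent of the first $s$ rounds, including the adversary's choices in them. We consider the three conditions in turn.

Condition (i) fails in at most $\tau+Y_{e,\theta}$ rounds after $\theta$. As $\theta$ is a stopping time, $\E Y_{e,\theta}=1/p$.

A tampered slot $(e,s)$ violates (ii) only when $s\le t-\tau<s+Y_{e,s}$. In expectation, such violations occupy at most $pTx_e\cdot(1/p)=Tx_e$ rounds.

Suppose that (i) holds and (iii) fails. Then some input $e'$ is not clean at $s=s_e(t)\in(\theta,T]$. For a given $s\ge1$, the number of rounds $t$ with $s_e(t)=s$ is at most $Z_{e,s}Y_{e,s}$. This product has mean $1$ and is independent of the first $s-1$ rounds. Those rounds determine whether $s>\theta$ and whether $e'$ is clean at $s$. So $e'$ accounts for at most $\E X_{e'}$ rounds in expectation.

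Altogether,
\[
\E X_e\ \le\ \tau+\frac1p+Tx_e+\sum_{e'\text{ input of }e}\E X_{e'}.
\]
Every edge either enters $i$ or is an input of exactly one edge. Unrolling the recursion gives
\begin{equation}\label{eq:clean}
\sum_{e\text{ entering }i}\E X_e\ \le\ N\Big(\tau+\frac1p\Big)+T\,x(H).
\end{equation}

\emph{Step 2: clean registers usually give a valid verdict.} Fix $t$ and put $t_i=t-1$. For $u\in Q\setminus\{i\}$, let $e_1,\dots,e_l$ be the path from $u$ to $i$, and put $t_u=s_{e_1}(s_{e_2}(\cdots s_{e_l}(t)\cdots))$. These times depend only on the array $Z$.

Let $\bar n_k$ and $\bar s_k$ be the number and the reward sum of the pulls of arm $k$ made by the agents $u\in Q$ in their respective rounds $1,\dots,t_u$. Suppose that $t>\theta$ and that all edges entering $i$ are clean at $t$. By induction along $H$, the pooled counts and sums at $i$ are exactly $\bar n_k$ and $\bar s_k$. Moreover every $t_u\ge\theta$, so $\bar n_1\ge n_r$.

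Now condition on $Z$ alone. The times $t_u$ become fixed. Given the past, the arms of each round are determined, and its rewards are still independent and $1$-sub-Gaussian. Taking conditional expectations round by round, we get for either sign
\[
\E\Big[\exp\big(\pm\epsilon_r(\bar s_k-\mu_k\bar n_k)-\epsilon_r^2\bar n_k/2\big)\ \Big|\ Z\Big]\le1.
\]
If $\bar n_k\ge n_r$ and $|\bar s_k/\bar n_k-\mu_k|>\epsilon_r$, one of the two exponents exceeds $\epsilon_r^2n_r/2$. By Markov's inequality, this happens for some $k$ with probability at most $2Ke^{-\epsilon_r^2n_r/2}\le h_r^{-2}$.

Outside this event, suppose again that $t>\theta$ and that the edges entering $i$ are clean. Then arm $1$ has pooled count at least $n_r$, and every arm with such a count has pooled mean within $\epsilon_r$ of its true mean. So the verdict contains arm $1$, and all its arms have gap at most $4\epsilon_r$. With \eqref{eq:clean}, the expected number of rounds in $(\theta,T]$ in which the verdict of $H$ is invalid is at most $N(\tau+1/p)+Tx(H)+T/h_r^2$.

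\emph{Step 3: voting.} If the valid verdicts have total weight greater than $1/2$, the report is valid. Hence the indicator of an invalid report is at most twice the weight of the invalid verdicts. Average the bound of Step 2 over $H\sim\pi_Q$ and double it. The count is also at most $T$, which gives the minimum in the statement.
\end{proof}

Let $W_r(t)$ be the set of agents who, in round $t$, explore at some level at most $r$ or hold an invalid report at some level at most $r$. Put $W_0(t)=\emptyset$ and $w_r=\E\sum_{t\le T}|W_r(t)|$.

If $i\notin W_r(t)$, then $i$ passes the first $r$ levels of Figure~\ref{fig:select}. Its set $A$ is then the intersection of $r$ valid reports, which contains arm $1$. The arm it pulls belongs to this set and so has gap at most $4\epsilon_r$. The same holds for $r=0$, with $A=[K]$ and $\epsilon_0=1$. Charging each agent-round to the first $r$ with $i\in W_r(t)$, if there is one, gives
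\begin{equation}\label{eq:decomp}
\regret_G(T)\ \le\ 8\sum_{r=1}^J\epsilon_rw_r+4\epsilon_JNT.
\end{equation}

\begin{lemma}\label{lem:recursion}
Let $I_r$ be the sum over all agents of the expectation bounded in Lemma~\ref{lem:reports}, and let $E_r=K(4n_r|\cP_r|+N)$. Then
\[
w_r\ \le\ \tfrac43(w_{r-1}+E_r)+I_r.
\]
\end{lemma}

\begin{proof}
Let $W_r'(t)$ consist of $W_{r-1}(t)$ and the agents who explore at level $r$ in round $t$. Agent $i$ explores at level $r$ at most $Kb_r^i$ times in all, and $K\sum_ib_r^i\le E_r$. Hence $\E\sum_t|W_r'(t)|\le w_{r-1}+E_r$.

Fix $Q\in\cP_r$ and $t\le\theta_{r,Q}$. Before round $t$, the members of $Q$ have pulled arm $1$ fewer than $n_r$ times. Fewer than $|Q|/4$ of them have therefore met their level-$r$ quota on arm $1$. Any other member either lies in $W_{r-1}(t)$, or reaches level $r$ with $1\in A$ and explores there. It follows that
\[
|Q\cap W_r(t)|\ \le\ |Q|\ \le\ \tfrac43|Q\cap W_r'(t)|.
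\]
For $t>\theta_{r,Q}$, every member of $Q$ in $W_r(t)\setminus W_r'(t)$ holds an invalid level-$r$ report, and is counted in $I_r$. Summing over $Q$ and $t$ proves the lemma.
\end{proof}

We can now finish the proof. Multiply Lemma~\ref{lem:recursion} by $\epsilon_r=\epsilon_{r-1}/2$ and sum over $r$ to get
\[
\sum_r\epsilon_rw_r\ \le\ \frac23\sum_r\epsilon_rw_r+\sum_r\epsilon_r\Big(\frac43E_r+I_r\Big),
\qquad\text{so}\qquad
\sum_r\epsilon_rw_r\ \le\ \sum_r\epsilon_r(4E_r+3I_r).
\]
We have $\epsilon_r=2^{-J}h_r$ and $B\le K2^J<2B$. The $h_r$ are distinct powers of two, and at most $L$ of them are less than $N$.

For exploration, we use $n_r\le3\epsilon_r^{-2}\log(2Kh_r^2)$ and $|\cP_r|\le\min\{2h_rL,N\}$:
\[
\sum_r\epsilon_rE_r\ \le\ NK+12K2^J\sum_r\min\Big\{2L,\frac N{h_r}\Big\}\log(2Kh_r^2)\ =\ \cO\big(NK+L^2\log(KN)\,B\big).
\]
Here the levels with $h_r\ge N$ contribute only $\cO(\log(KN))$ to the last sum, because $N/h_r$ decays geometrically.

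For the reports, Lemma~\ref{lem:reports} and Theorem~\ref{thm:cluster} give
\[
I_r\ \le\ \cO\Big(\frac{TL^5\Lambda_f(G)}{h_r}\Big)\mathbf 1\{h_r<N\}+2N^2\Big(\tau+\frac1p\Big)+\frac{2NT}{h_r^2}.
\]
Since $\epsilon_r/h_r=2^{-J}\le K/B$, $\sum_r\epsilon_r\le1$ and $\sum_r1/h_r\le2$,
\[
\sum_r\epsilon_rI_r\ =\ \cO\left(L^6\,\frac{\Lambda_f(G)KT}{B}+N^2\Big(\tau+\frac1p\Big)+\frac{NKT}{B}\right).
\]
Finally, $\epsilon_JNT\le NKT/B$ and $N\le\Lambda_f(G)$. Substituting into \eqref{eq:decomp} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use two results from \citet{lattimore2020}. Their Theorem~14.2 is the Bretagnolle--Huber inequality: for probability measures $P,P'$ and any event $F$,
\[
P(F)+P'(F^c)\ \ge\ \tfrac12\exp\big(-\mathsf{KL}(P,P')\big).
\]
Their Theorem~15.2 states that any single-agent policy with horizon $n\ge K-1$ has regret at least $\frac1{27}\sqrt{(K-1)n}$ on some unit-variance Gaussian instance with means in $[0,1]$.

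For $0<\Delta\le1/2$, let $\nu$ be the unit-variance Gaussian instance with means $(\Delta,0,\dots,0)$. For $k\ge2$, let $\nu^k$ be obtained from $\nu$ by raising the mean of arm $k$ to $2\Delta$.

\begin{lemma}\label{lem:isolate}
Let $S_1,\dots,S_q$ be a $(q,m,d)$-family, and let $g$ be an integer with $1\le g\le\lceil q/2\rceil$. Suppose that a policy has group regret at most $R$ on $\nu$ without tampering. Then there are an arm $k$ and an adversary of budget $gdpT$, tampering only with slots that enter $g$ of the sets, such that the group regret on $\nu^k$ is at least
\[
\frac{gmT\Delta}{4}\exp\Big(-\frac{8R\Delta}{Kq}\Big)-R.
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of the run on $\nu$ without tampering. Let $D_{j,k}$ be the number of pulls of arm $k$ by the agents of $S_j$. Since $\Delta\sum_j\sum_{k\ge2}\E_PD_{j,k}\le R$, some $k\ge2$ has
\[
\sum_j\E_PD_{j,k}\ \le\ \frac{R}{(K-1)\Delta}\ \le\ \frac{2R}{K\Delta}.
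\]
At least $\lceil q/2\rceil$ indices $j$ then satisfy $\E_PD_{j,k}\le4R/(K\Delta q)$. Select $g$ of them.

Let the true instance be $\nu^k$. For each selected $j$, the adversary runs a separate simulation of all agents outside $S_j$. The simulated agents follow the policy, using the true shared randomness and fresh private randomness, and they draw rewards from $\nu$. They are given the messages that the real agents of $S_j$ write to them. Failures and delays of all slots entering simulated agents are drawn afresh. Whenever a real slot entering $S_j$ from outside has $Z_{e,t}=1$, the adversary replaces its content by the message of the simulated sender.

The sets are disjoint, so the simulations overwrite different slots and do not conflict. The expected number of tampered slots is at most $gdpT$.

Fix a selected $j$. The real agents of $S_j$ and the agents of the $j$th simulation together form an untampered run of the policy on $G$. In this run $S_j$ draws rewards from $\nu^k$ and everyone else draws from $\nu$. Call its law $P_j$. The only conditional distributions that differ between $P$ and $P_j$ are those of the rewards of arm $k$ inside $S_j$. By the chain rule,
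\[
\mathsf{KL}(P,P_j)=\frac{(2\Delta)^2}{2}\,\E_PD_{j,k}\ \le\ \frac{8R\Delta}{Kq}.
\]

Let $F_j=\{D_{j,k}\ge|S_j|T/2\}$. Markov's inequality gives $P(F_j)\le2\E_PD_{j,k}/(|S_j|T)$. In $\nu^k$, every arm other than $k$ has gap at least $\Delta$. By the Bretagnolle--Huber inequality, the regret of $S_j$ under the attack is at least
\[
\frac{|S_j|T\Delta}{2}\,P_j(F_j^c)\ \ge\ \frac{|S_j|T\Delta}{4}\exp\Big(-\frac{8R\Delta}{Kq}\Big)-\Delta\,\E_PD_{j,k}.
\]
Sum over the selected $j$, using $|S_j|\ge m$ and $\Delta\sum_j\E_PD_{j,k}\le R$.
\end{proof}

\paragraph{Part (a).} Put $R=\R_\cA(0)$, so that $\R_\cA(C)\ge R$. A single learner with $NT$ pulls can emulate the whole untampered network. The single-agent bound and $T\ge2KN$ give
\begin{equation}\label{eq:central}
R\ \ge\ \frac1{27}\sqrt{\frac{KNT}{2}}\ \ge\ \frac{KN}{27}.
\end{equation}
If $\Lambda_f(G)=N$, then $R\cdot\R_\cA(C)\ge R^2\ge KNT/1458$, as required.

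Otherwise, $\Lambda_f(G)=qm\min\{q,f/d\}>N$ for some $(q,m,d)$-family. Since $qm\le N$, we have $f>d$. Thus $g=\min\{\lceil q/2\rceil,\lfloor f/d\rfloor\}$ satisfies
\[
g\ge1,\qquad g\ge\tfrac12\min\{q,f/d\},\qquad gdpT\le C.
\]
Choose $\Delta=Kq/(64R)$, which is less than $1/2$ by \eqref{eq:central}. Lemma~\ref{lem:isolate} gives
\[
2\R_\cA(C)\ \ge\ \R_\cA(C)+R\ \ge\ \frac{gqmKT}{256R}\,e^{-1/8}\ \ge\ \frac{\Lambda_f(G)KT}{512R}\,e^{-1/8}.
\]
The claim follows because $1024\,e^{1/8}<1458$.

\paragraph{Part (b).} The single vertices form an $(N,1,N-1)$-family. Apply Lemma~\ref{lem:isolate} with $g=1$ and $R=aK\log T/\Delta$. \qed

\section{Proof of Theorem~\ref{thm:rate}}

The assumption on $T$ makes each of $2K$, $NK$ and $N^2(\tau+1/p)$ at most $\sqrt{KNT}$. Hence every $B\ge\sqrt{KNT}$ is an admissible parameter, and Theorem~\ref{thm:upper} becomes
\begin{equation}\label{eq:simple}
\R_{\GT}(C)=\ctO\big(B+\Lambda_f(G)KT/B\big)\qquad\text{for all }C\ge0.
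\end{equation}

Given $\cA$, take $B=39\,\R_\cA(0)$. By \eqref{eq:central}, $B\ge\sqrt{KNT}$. For every $C$ we have $B\le39\,\R_\cA(C)$, and Theorem~\ref{thm:lower}(a) gives $\Lambda_f(G)KT/B\le38\,\R_\cA(C)$. With \eqref{eq:simple}, this proves the first claim.

For the second claim, every policy satisfies
\[
\R_\cA(C)^2\ \ge\ \R_\cA(0)\,\R_\cA(C)\ \ge\ \frac{\Lambda_f(G)KT}{1458}.
\]
Taking $B=\sqrt{\Lambda_f(G)KT}\ge\sqrt{KNT}$ in \eqref{eq:simple} gives the matching upper bound. \qed

\end{document}
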